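# Finite Teams Do Not Approximate Probabilistic Inductive Inference with k ≥ 1 Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic strategies for identifying total recursive functions with at most $k$ mind changes are compared with finite teams of deterministic strategies.

It is proved that for every $k\ge1$ some class of functions is identifiable with a probability that teams with $k$ mind changes cannot approach, whatever their size. For $k=1$, probability $5/7$ is achievable on a class on which no team has success ratio above $29/41$. Such a gap exists at every probability strictly between 0 and 1 once $k$ is large enough.

The size of the loss is determined asymptotically. A strategy with error $\varepsilon$ and $k$ mind changes can be replaced by a team with $k+d$ mind changes and any error above $(\frac32+\frac1{2d+2})\varepsilon$. When the team is also limited to $k$ mind changes, the worst-case factor by which the error grows tends to exactly $3/2$ as first $k\to\infty$ and then $\varepsilon\to0$.

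## 1 Introduction

A strategy reads the values $f(0),f(1),\ldots$ of a total recursive function and occasionally outputs a hypothesis. It *identifies $f$ with at most $k$ mind changes* if it outputs at most $k+1$ hypotheses and the last one is a Gödel number of $f$. Further hypotheses can always be suppressed, so we assume that the bound is respected in every computation on every input.

A probabilistic strategy may also toss a fair coin. We write $U\in EX_k(p)$ if one such strategy identifies each function in $U$ with at most $k$ mind changes and with probability at least $p$. The number $1-p$ is called the *error*.

A *team* is a finite list of deterministic strategies, possibly with repetitions. We write $U\in TEAM_k(q)$ if there is a team such that each function in $U$ is identified with at most $k$ mind changes by at least a fraction $q$ of the members. Here $q$ is the *success ratio* and $1-q$ is the error. The size of the team is unrestricted and may depend on $U$.

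Choosing a member at random shows that $TEAM_k(q)\subseteq EX_k(q)$. We ask whether this is essentially the only use that a strategy can make of its coin. Put

$$t_k(\varepsilon)=\inf\{\varepsilon'\in[0,1] : EX_k(1-\varepsilon)\subseteq TEAM_k(1-\varepsilon')\}.$$

If sufficiently large teams could imitate probabilistic strategies with arbitrarily small loss, we would have $t_k(\varepsilon)\le\varepsilon$. We prove the following.

* For every $k\ge1$ there is an $\varepsilon$ with $t_k(\varepsilon)>\varepsilon$.
* For every $0<\varepsilon<1$ we have $\liminf_{k\to\infty} t_k(\varepsilon)>\varepsilon$.
* For all $k$ and $\varepsilon$ we have $t_k(\varepsilon)\le2\varepsilon$.
* For $0<\varepsilon<1/2$,
$$\tfrac32\varepsilon-\tfrac54\varepsilon^{3/2}\ \le\ \liminf_{k\to\infty}t_k(\varepsilon)\ \le\ \limsup_{k\to\infty}t_k(\varepsilon)\ \le\ \tfrac32\varepsilon .$$

Our starting point is the work of Kriķis and Freivalds [8], which extends that of Freivalds [7]. They showed that a single deterministic strategy suffices when $\varepsilon<1/(2^{k+2}-1)$. They also found infinitely many probabilities at which the power of probabilistic strategies changes. Each strategy witnessing one of those changes picks a member of a fixed team at random. We show that teams already become inadequate at an error at most twice their threshold.

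Earlier results pointed toward equivalence. Probabilistic strategies and teams have the same power in each of these cases:

* mind changes are unbounded (Pitt [10], Pitt and Smith [11]);
* $k=0$ and $p>1/2$ ([7], [6]);
* $k=1$ and $p>5/6$ (Daley and Kalyanasundaram [4]);
* $k=0$ and all hypotheses must compute total functions (Ambainis [1]).

Describing simulations and diagonalizations by trees and games is an established method [9, 1, 3], and our self-describing classes follow the pattern of [8]. Further related results are discussed in Section 5.

## 2 Transition from probabilistic to team identification

We begin by showing that a team never needs much more error than a probabilistic strategy.

**Theorem 1** *Let $k$ and $d$ be nonnegative integers. A class identifiable with error $\varepsilon$ and at most $k$ mind changes is identifiable by a team with at most $k+d$ mind changes and any prescribed error greater than $(\frac32+\frac1{2d+2})\varepsilon$. More formally,*

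$$\Big(\frac32+\frac1{2d+2}\Big)\varepsilon<\varepsilon'<1\ \Rightarrow\ EX_k(1-\varepsilon)\subseteq TEAM_{k+d}(1-\varepsilon').$$

**Proof.** Let $F$ identify $U$ with error $\varepsilon$ and at most $k$ mind changes. Fix rational numbers $\alpha>\varepsilon$ and $\eta>0$ such that

$$\beta=\Big(\frac32+\frac1{2d+2}\Big)\alpha\qquad\text{satisfies}\qquad\beta+2\eta\le\varepsilon'.$$

For a finite string $\sigma$ of function values and a sequence $\omega$ of coin tosses, run $F$ for $|\sigma|$ steps. In this time it cannot read beyond $\sigma$. Let $n(\sigma)$ be the number of hypotheses output, and let $e(\sigma)$ be the last one, if there is one. These are random variables that depend on finitely many tosses. A program *computes* $\sigma$ if it returns $\sigma(x)$ for all $x<|\sigma|$.

We first arrange the strings on which $F$ is seen to do well into growing forests. We then estimate how many hypotheses $F$ must spend in such a forest. Finally we build a team that stays within this estimate.

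### 2.1 Construction of the Lists

A *list* is an effectively enumerated sequence of distinct strings in which no string is a prefix of an earlier one. Each string $v$ comes with a finite set $P_v$ of programs that compute $v$, such that $\Pr[e(v)\in P_v]\ge1-\alpha$.

One list need not suffice. While slow programs are being checked along $f$, strings that leave $f$ at later and later points may be listed, and these keep the prefixes of $f$ out. We therefore use several lists, which take turns waiting.

**Claim 1** *For some $N$ there are $N$ lists such that, for every $f\in U$, at least $(1-\eta)N$ of them contain infinitely many prefixes of $f$.*

**Proof.** Choose a positive integer $\lambda$ with $2/\lambda\le\alpha-\varepsilon$. The *level* of $\sigma$ is $\lfloor\lambda\,\mathbf E\,n(\sigma)\rfloor$. It is computable, does not decrease when $\sigma$ is extended, and is at most $\lambda(k+1)$. The *base* $\sigma^\circ$ is the shortest prefix of $\sigma$ with the same level. The strings with a given base form a *zone*.

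Call $\sigma$ *confirmed* if

$$\Pr[e(\sigma^\circ)\text{ computes }\sigma]\ge1-\alpha+1/\lambda .$$

This property is recursively enumerable. The probability of a new hypothesis between $\sigma^\circ$ and $\sigma$ is below $1/\lambda$, so the programs found in confirming $\sigma$ can serve as $P_\sigma$. The prefixes of a confirmed string that lie in its zone are also confirmed. We enumerate the confirmed strings without repetition so that, within each zone, prefixes come first.

For $f\in U$, all sufficiently long prefixes of $f$ lie in one zone $Z_f$. The probability of a new hypothesis on $f$ after the base of $Z_f$ is at most $1/\lambda$. Since $1-\varepsilon-1/\lambda\ge1-\alpha+1/\lambda$, all prefixes of $f$ in $Z_f$ are confirmed.

Take $N\ge\max(2,\lambda(k+1)/\eta)$ and number the lists modulo $N$. Each enumerated string will receive a *color* modulo $N$.

Suppose that $\tau$ is being enumerated. In every zone other than its own, take the longest prefix of $\tau$ enumerated so far, if there is one. The colors of these prefixes are *blocked* for $\tau$. Let $g$ be the color of $\tau$ with its last value removed, or let $g=0$ if $\tau$ is a base. Apply the first rule that fits.

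1. If $g$ is blocked for $\tau$, give $\tau$ color $g+1$.
2. If list $g$ contains an extension of $\tau$, give $\tau$ color $g$.
3. Otherwise append $\tau$ to list $g$ and give it color $g+1$.

Fix $f\in U$. We show that the color changes infinitely often along $f$. Suppose instead that some prefix $\sigma_0\in Z_f$ and all longer prefixes have color $g$. Take a prefix $\sigma$ that is longer than $\sigma_0$ and longer than every string in list $g$ just after $\sigma_0$ was processed. Rule 2 was applied to $\sigma$. So some extension $\tau$ of $\sigma$ entered list $g$ after $\sigma_0$ was enumerated and before $\sigma$ was.

By the order of enumeration, $\tau\notin Z_f$. When $\tau$ was processed, its longest enumerated prefix in $Z_f$ lay between $\sigma_0$ and $\sigma$, and so had color $g$. Thus $g$ was blocked for $\tau$, a contradiction.

Hence for each $g$, rule 1 or rule 3 is applied with this $g$ to infinitely many prefixes of $f$. Only finitely many prefixes of $f$ lie outside $Z_f$, and they meet at most $\lambda(k+1)$ zones. So all sufficiently long prefixes of $f$ have the same set of at most $\eta N$ blocked colors. Every other list receives infinitely many prefixes of $f$. □

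### 2.2 Estimates for One List

Fix one of the lists. Its strings are the nodes of a forest, in which the parent of a string is its longest listed proper prefix. Every node is a leaf when it is added. Distinct children of a node are incompatible strings.

Call $\omega$ *refuted at $v$* if $e(v)\in P_u$ for some $u$ that was listed before $v$ and is incompatible with $v$. In that case $e(v)$ does not compute $v$, so this event has probability at most $\alpha$. If $\omega$ is refuted at $v$, and $c$ is a child of $v$ with $n(c)=n(v)$, then $\omega$ is refuted at $c$.

Write $x^+=\max(x,0)$. For every integer $j$ define

$$S_j(v)=\mathbf E\,(n(v)-j)^+,\qquad \delta_j(v)=\Pr[\,n(v)\ge j\text{ and }\omega\text{ is refuted at }v\,],$$

$$R_j(v)=\alpha+\frac1{d+1}\sum_{i=0}^{d}\Big(S_{j-i}(v)+\frac12\delta_{j-i}(v)\Big).$$

These are rational numbers that can be computed when $v$ is listed. Note that $S_{j-1}(v)-S_j(v)=\Pr[n(v)\ge j]$. Also $0\le\delta_j(v)\le\alpha$, and $\delta_j(v)$ does not increase with $j$.

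**Claim 2** *For every node $v$ the following hold.*

*(a) $R_j(v)\ge(1-j)^+$ for all $j$, and $R_{k+d+1}(v)\le\frac32\alpha$.*

*(b) $R_j(v)\le R_j(c)$ for all $j$ and every child $c$ of $v$.*

*(c) Let $c_0,\ldots,c_r$ be distinct children of $v$, where $r\ge1$. Let $j_0,\ldots,j_r$ be integers of which $j_0$ is the smallest. Then*

$$R_{j_0}(v)-R_{j_0}(c_0)+\sum_{i=1}^r\big(R_{j_i-1}(v)-R_{j_i}(c_i)\big)\le r\beta .$$

**Proof.** Part (a) follows from $\mathbf E\,n(v)\ge1-\alpha$ and $n(v)\le k+1$.

For (b), consider a sequence $\omega$ counted in $\delta_j(v)$. Either it is also counted in $\delta_j(c)$, or its value of $(n-j)^+$ grows by at least 1 from $v$ to $c$. So $S_j+\frac12\delta_j$ does not decrease.

For (c), let $A_i$ be the event that $n(c_i)=n(v)\ge j_i$. Then

$$\Pr[A_i]\ge\Pr[n(v)\ge j_i]-\big(S_{j_i}(c_i)-S_{j_i}(v)\big)=S_{j_i-1}(v)-S_{j_i}(c_i).$$

Let $c_l$ be the one among $c_0,\ldots,c_r$ that was listed last. For $i\ne l$, let $B_i$ be the part of $A_i$ on which $e(c_i)\in P_{c_i}$. Let $B_l$ be the part of $A_l$ that is not refuted at $c_l$. Thus

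$$\Pr[B_i]\ge\Pr[A_i]-\alpha\quad(i\neq l),\qquad \Pr[B_l]\ge\Pr[A_l]-\delta_{j_l}(c_l).$$

The events $B_i$ with $i\ne l$ are pairwise disjoint, because $e(v)$ cannot compute two incompatible strings. They are disjoint from $B_l$, because every sequence in $B_i\cap A_l$ is refuted at $c_l$. All $r+1$ events lie in $\{n(v)\ge j_0\}$, and none contains a sequence refuted at $v$. Their total probability is therefore at most $S_{j_0-1}(v)-S_{j_0}(v)-\delta_{j_0}(v)$. This gives

$$S_{j_0}(v)-S_{j_0}(c_0)+\sum_{i=1}^r\big(S_{j_i-1}(v)-S_{j_i}(c_i)\big)\le r\alpha-\delta_{j_0}(v)+\delta_{j_l}(c_l).\tag{1}$$

Since $\delta_{j_1-1}(v)\le\delta_{j_0-1}(v)$, we also have

$$\delta_{j_0}(v)-\delta_{j_0}(c_0)+\sum_{i=1}^r\big(\delta_{j_i-1}(v)-\delta_{j_i}(c_i)\big)\le\delta_{j_0}(v)+\delta_{j_0-1}(v)+(r-1)\alpha-\delta_{j_l}(c_l).\tag{2}$$

Add half of (2) to (1). The resulting right side is at most

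$$\tfrac32r\alpha+\tfrac12\big(\delta_{j_0-1}(v)-\delta_{j_0}(v)\big).$$

Now lower all of $j_0,\ldots,j_r$ simultaneously by $0,1,\ldots,d$ and average the $d+1$ inequalities. The last term telescopes, so its average is at most $\alpha/(2d+2)$. Since $r\ge1$, part (c) follows. □

### 2.3 Construction of the Team

We assign $M$ members to the list. Put $I=\lceil M\beta\rceil+2$, and take $M$ so large that $I/M\le\beta+\eta$.

We picture a hypothesis as a *token*. It is created at a node, and it can be passed from the node where it lies to one child.

At each node, every member has a positive integer *rank* and is either *active* or *idle*. We maintain these properties.

* Exactly $I$ members are idle, and no active member has a higher rank than an idle one.
* An active member of rank $\rho$ has created $\rho$ tokens on the path to the node, and the last of them has reached the node.
* An idle member of rank $\rho$ has created $\rho-1$ tokens on that path.

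At a root all ranks are 1. Any $I$ members are idle, and the others create tokens. When a child $c$ of $v$ is listed, we proceed as follows.

1. Choose a set $T_c$ of members active at $v$, disjoint from the sets chosen for earlier children of $v$. These members pass their tokens to $c$, keep their ranks and stay active.
2. Raise by 1 the ranks of the other members that were active at $v$. Members idle at $v$ keep their ranks.
3. Among the members outside $T_c$, make $I$ of the highest rank idle. The rest create tokens at $c$ and are active.

The members idle at $v$ lie outside $T_c$, and their ranks are at least as high as those in $T_c$. So the three properties are preserved.

It remains to choose the sets $T_c$. Let $Q_j(v)$ be the sum of $(\rho-j)^+$ over the ranks $\rho$ of all members at $v$.

**Claim 3** *The sets $T_c$ can be chosen effectively, each at the time when $c$ is listed, so that $Q_j(v)\le MR_j(v)$ for all nodes $v$ and all integers $j$.*

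**Proof.** At a root the inequalities follow from Claim 2(a). Suppose that they hold at $v$. The number of members active at $v$ with rank at least $j$ is

$$a_j=\big(Q_{j-1}(v)-Q_j(v)-I\big)^+ .$$

Each of them that is left out of $T_c$ adds 1 to $Q_j$, and nothing else changes $Q_j$. So it suffices that, for every $j$, the set $T_c$ contain at least

$$D_j(c)=Q_j(v)+a_j-\lfloor MR_j(c)\rfloor$$

members of rank at least $j$. By Claim 2(b), $D_j(c)\le a_j$. In particular $D_j(c)\le0$ when $j$ exceeds all ranks at $v$. Also $D_j(c)$ is constant for $j\le0$. Hence we need only consider $j\ge0$, and we can compute

$$D^*_j(c)=\max\big(0,\ \max_{i\ge j}D_i(c)\big).$$

We show that for any finite set of children of $v$,

$$\sum_cD^*_j(c)\le a_j.\tag{3}$$

Omit the children whose term is zero. Number the others $c_0,\ldots,c_r$, and choose $j_i\ge j$ with $D_{j_i}(c_i)=D_j^*(c_i)$, arranging that $j_0$ is the smallest. If at most one child remains, (3) is clear.

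Otherwise, $a_{j_i}\ge D_{j_i}(c_i)>0$ gives $Q_{j_i}(v)+a_{j_i}=Q_{j_i-1}(v)-I$. By the assumption on $v$ and Claim 2(c),

$$\begin{aligned}\sum_{i=0}^rD_{j_i}(c_i)-a_{j_0}&=Q_{j_0}(v)-\lfloor MR_{j_0}(c_0)\rfloor+\sum_{i=1}^r\big(Q_{j_i-1}(v)-I-\lfloor MR_{j_i}(c_i)\rfloor\big)\\&\le Mr\beta+(r+1)-rI\le0 .\end{aligned}$$

As $a_{j_0}\le a_j$, this proves (3).

When $c$ is listed, it makes $D_j^*(c)-D^*_{j+1}(c)$ *requests of type $j$* for each $j\ge0$. We serve a request of type $j$ with a member that is active at $v$ and not yet used, choosing one whose rank is the smallest available rank that is at least $j$. The members given to $c$ form $T_c$.

Suppose that a request of type $j$ cannot be served. Let $i$ be the least nonnegative integer such that all active members of rank at least $i$ have been used. Then $i\le j$. Either $i=0$, or an unused active member of rank $i-1$ exists. In both cases all active members of rank at least $i$ went to requests of type at least $i$. With the unserved request, there are more than $a_i$ such requests. This contradicts (3).

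So every request is served, and $T_c$ has the required properties. □

Put $K=k+d+1$. By Claims 2(a) and 3, $Q_K(v)\le\frac32M\alpha<I$ at every node. If an active member had rank above $K$, so would all $I$ idle members, which is impossible. Members create tokens only where they are active. Hence no member creates more than $K$ tokens along any path.

### 2.4 Back to the Proof

To each token we attach the following program. On argument $x$, it simulates the construction until the token lies on a string longer than $x$, and returns the value of that string at $x$.

Each member of each list now becomes a deterministic strategy. It simulates the construction while reading $f$. Whenever it finds a listed prefix of $f$ at which it creates a token, it outputs the corresponding program. The listed prefixes of $f$ form a path and appear in order of length. So the strategy makes at most $k+d$ mind changes.

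Let $f\in U$, and consider a list that contains infinitely many prefixes of $f$. At each of them $M-I$ members are active, so at least $M-I$ members are active at infinitely many of them. The last token that such a member creates along $f$ reaches arbitrarily long prefixes of $f$. Its program therefore computes $f$.

By Claim 1, the team of all $NM$ members has success ratio at least $(1-\eta)(1-\beta-\eta)\ge1-\varepsilon'$. □

## 3 Unavoidable Loss

We now show that a loss occurs at every probability when $k$ is large, and that the constant $3/2$ in Theorem 1 cannot be lowered.

Fix an effective coding of certain messages by positive integers. A message consists of a numerical tag and finitely many *announcements* $(i,e)$ with distinct $i$. Let $U_k(p)$ consist of the total recursive functions $f$ with the following properties, where $M=f(0)\ge1$ and the later nonzero values of $f$ are read as messages.

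1. For each $i\in\{1,\ldots,M\}$ there are at most $k+1$ announcements $(i,e)$.
2. For at least $pM$ of these $i$, the last announcement $(i,e)$ exists and $e$ is a Gödel number of $f$.

A probabilistic strategy can read $M$, choose $i$ uniformly by rejection sampling, and repeat the announcements for $i$. Hence $U_k(p)\in EX_k(p)$.

**Theorem 2** *For every probability $p$ strictly between 0 and 1 and all sufficiently large $k$, teams fall short of $p$ on $U_k(p)$ by an amount independent of $k$, even with a small constant fraction of additional mind changes. More formally, let $\varepsilon=1-p$ and $h=\lfloor1/p\rfloor$. Let $m\ge\max(2,h)$ be an integer, and put*

$$L=\frac{hp}{m}\Big(1-\Big(1-\frac{\varepsilon}{hp}\Big)^m\Big),\qquad\varepsilon^*=\frac{(h+1)\varepsilon+L}{h+1+1/m}.$$

*Then $\varepsilon^*>\varepsilon$. For every $0\le\varepsilon'<\varepsilon^*$ there is a $\gamma>0$ such that, for all sufficiently large $k$,*

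$$U_k(p)\notin TEAM_{\lfloor(1+\gamma)k\rfloor}(1-\varepsilon').$$

**Proof.** Since $(h+1)p>1$, we have $0<\varepsilon/(hp)<1$. As $m\ge2$, it follows that $L>\varepsilon/m$, and so $\varepsilon^*>\varepsilon$.

For the rest we need a lemma that reduces the problem to a finite game. A *builder* grows a rooted tree by adding one leaf at a time. A *player* answers each new node $v$ with a nonnegative integer *count* $n(v)$, no smaller than its count at the parent. It also says whether it is *right* at $v$. It may be right only where $n(v)\ge1$, and it must obey this rule:

> $(*)$ If the player is right at two incomparable nodes $u,v$ with a common ancestor $w$, then $n(u)>n(w)$ or $n(v)>n(w)$.

The player has *bound $k$* if all its counts are at most $k+1$.

We say that a player *issues* a hypothesis at a node if it raises its count by 1 and is right there. It *uses* a hypothesis at a node if it is right there and that hypothesis is the latest on the path. Rule $(*)$ says that each hypothesis is used along a single chain.

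**Lemma 1** *Fix $s$, $k'$ and $q$, and suppose that both of the following hold.*

*(i) The builder has a procedure of bounded length which, against any $s$ players with bound $k'$, produces a node where fewer than $qs$ of them are right.*

*(ii) There are $M$ further players with bound $k$, called scripts, whose answers depend only on the decisions made so far in this procedure. Whatever these decisions are, at least $pM$ scripts are right at every node.*

*Then no team of $s$ strategies identifies $U_k(p)$ with ratio $q$ and at most $k'$ mind changes.*

**Proof.** Suppose that some team does. We run the procedure with the team members as the $s$ players. At the same time we define programs $e(i,t)$, one for each script $i$ and move number $t$. By the multiple recursion theorem [12], the construction may use the Gödel numbers of these finitely many programs.

Each node $v$ receives three strings $\tau_v$, $\sigma_v$ and $\pi_v$, each a prefix of the next. Let $v$ be the $t$-th node. Take the string $\pi$ of its parent, or the one-element string $M$ if $v$ is the root. Append a message with tag $t$ that announces $(i,e(i,t))$ for each script $i$ whose count rises at $v$. (Before the root all counts are 0.) The result is $\tau_v$.

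Now perform the following for $x=0,1,2,\ldots$

* For each script $i$ that is right at $v$, extend the program last announced for $i$ in $\tau_v$ so that it computes $\tau_v0^x$.
* Allowing $x$ steps for each computation, search for a $y\le x$ such that at least $qs$ team members have, on $\tau_v0^y$, a last hypothesis that computes $\tau_v0^y$.

When the search succeeds, stop and put $\sigma_v=\tau_v0^y$ and $\pi_v=\tau_v0^x$. A member's count at $v$ is its number of hypotheses on $\sigma_v$. It is right at $v$ if the search verified its hypothesis.

The scripts obey $(*)$, so the nodes at which a given program is extended form a chain. Thus the extensions never conflict.

Suppose that the search at some node $v$ never succeeds. Then the last announced programs of at least $pM$ scripts compute $f=\tau_v0^\infty$, so $f\in U_k(p)$. At least $qs$ members then identify $f$, and the search succeeds after all.

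So every search ends, and at least $qs$ members are right at every node. Incomparable nodes have incompatible strings because of the tags, so the members obey $(*)$. This contradicts (i). □

Put $q=1-\varepsilon'$ and

$$A=(h+1)p-L,\qquad B=(h+1)q-\frac{1-q}{m}.$$

The assumption $\varepsilon'<\varepsilon^*$ says exactly that $A<B$. We describe a round of the game that costs any team at least $B$ hypotheses per member, while the scripts spend only about $A$.

### 3.1 Construction of the Tree

Let $s$ players with bound $k'$ be given. The builder adds a root and then plays rounds, stopping as soon as fewer than $qs$ players are right at some node. Each round starts at a node $u_0$. For the first round this is the root.

1. For $i=1,\ldots,h-1$, add $s+1$ children to $u_{i-1}$. By $(*)$, each player is right with unchanged count at no more than one of them. Let $u_i$ be a child at which no player is right with unchanged count.
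2. Add $s+m2^s$ children to $w=u_{h-1}$. Disregard the at most $s$ children at which some player is right with unchanged count. Among the others, *select* $m$ children for which the set $W$ of players with unchanged count is the same.
3. Below each selected child $g=a_0$ add a path $a_1,a_2,\ldots,a_t$, called its *stem*. Stop at the first $t\ge1$ for which all players have the same counts at $a_t$ as at $a_{t-1}$. Then give $a_{t-1}$ a second child $z_g$.
4. Start the next round at a node $z_g$ with the largest average count.

A stem has at most $s(k'+1)+1$ nodes, so a round has bounded length.

**Claim 4** *In a completed round, the average count of the $s$ players grows by at least $B$ from the starting node to the next starting node.*

**Proof.** Each passage from $u_{i-1}$ to $u_i$ raises the average by at least $q$. No player in $W$ is right at a selected child, so $|W|\le(1-q)s$.

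Consider a selected child $g$ and a player that is right at both $a_t$ and $z_g$. Since $n(a_t)=n(a_{t-1})$, rule $(*)$ gives $n(z_g)>n(a_t)$. Hence, for every player, the counts with which it is right at these two nodes are distinct integers between $n(w)$ and $n(z_g)$.

Let $r_g$ be the number of players that are right at one of the two nodes with count $n(w)$. Summing over the players gives

$$\sum\big(n(z_g)-n(w)\big)\ge2qs-r_g .$$

A player counted in $r_g$ belongs to $W$. By $(*)$, it is counted for only one $g$. So some selected child has $r_g\le(1-q)s/m$, and the claim follows. □

### 3.2 Construction of the Scripts

The team loses because the same players $W$ keep their old hypotheses at all the selected children. The scripts will decide independently at each child whether to keep theirs.

Choose a rational $x$ with $p<x<1$, and put

$$H=\min(1,hx),\qquad\theta=\frac{1-x}{H},\qquad L_x=\frac Hm\big(1-(1-\theta)^m\big).$$

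Then $0<\theta<1$ and $0<L_x<x$. As $x\to p$, we have $L_x\to L$. So we may fix $x$ and $A'$ such that

$$0<(h+1)x-L_x<A'<B .$$

We describe a random script, at first without a bound on its count. At the root it issues a hypothesis with probability $x$. In each round it acts as follows. Wherever no action is specified, it keeps its count and is not right.

1. It draws $\phi$ uniformly from $[0,x)$ if it is right at $u_0$, and uniformly from $[x,1)$ otherwise. For $1\le i\le h-1$, if $\phi$ lies in $[ix,(i+1)x)$ modulo 1, it issues a hypothesis at every child of $u_{i-1}$. Call the script a *holder* if it is right at one or more of $u_0,\ldots,u_{h-1}$.
2. A holder *waits* at each child of $w$ independently with probability $\theta$, and issues a hypothesis at each of the other children. A script that is not a holder issues a hypothesis at every child of $w$.
3. A holder that waits at one or more selected children picks one of these uniformly. It uses its old hypothesis on the whole stem of that child.
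4. A script that issued a hypothesis at a selected child $g$ *reserves* it with probability $L_x/x$. A reserved hypothesis is used at $z_g$ and not on the stem. An unreserved one is used on the whole stem.
5. A script with no reserved hypothesis for $z_g$ issues one there with probability $(x-L_x)/(1-L_x)$.

Before step 3, the old hypothesis of a holder has been used only on the path to $w$. It follows that every hypothesis is used along a chain, so $(*)$ holds.

**Claim 5** *Fix any sequence of decisions of the builder. The script is right at each node with probability $x$. The expected growth of its count from one starting node to the next is $(h+1)x-L_x$.*

**Proof.** Suppose that the script is right at $u_0$ with probability $x$. Then $\phi$ is uniform on $[0,1)$. So the script is right with probability $x$ at each node of step 1, and it is a holder with probability $H$.

It is right at a child of $w$ with probability $1-H\theta=x$. By symmetry, it uses its old hypothesis on a given stem with probability $L_x$. It uses a hypothesis issued at $g$ on that stem with probability $x-L_x$. These events are disjoint, so their total probability is $x$. At $z_g$ it uses a reserved hypothesis with probability $L_x$ and issues one with probability $x-L_x$.

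This proves the first assertion by induction on the rounds. The expected number of hypotheses issued after $u_0$ on the path to $z_g$ is $(h-1)x+x+(x-L_x)$. □

### 3.3 Back to the Proof

Let $b_t$ indicate whether the script is right at the starting node of round $t$. Let $C_t\le h+1$ be the growth of its count from this node to the next starting node.

Given $b_t$, the pair $(C_t,b_{t+1})$ is independent of the earlier rounds. Its distribution does not depend on $t$, $s$, $k'$ or the builder's decisions. Both values of $b_{t+1}$ have positive probability for either value of $b_t$, because $L_x<x<1$. By Claim 5 and the law of large numbers for finite Markov chains,

$$\Pr[C_1+\cdots+C_T>A'T]\le x-p$$

for all sufficiently large $T$. How large $T$ must be does not depend on $s$.

Let the builder play at most $T=\lfloor(k-h-1)/A'\rfloor$ rounds. For large $k$, except with probability $x-p$, all counts of the script are at most $1+A'T+(h+1)\le k+1$.

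We now impose the bound $k$. Wherever the count would exceed $k+1$, the script keeps count $k+1$ and is not right. It remains right at each node with probability at least $p$.

For a fixed $s$, the script makes a bounded number of random choices. Only the position of $\phi$ among finitely many rational points matters, so all these choices have rational probabilities. Making them in advance, for every round and every child, gives a finite list of equiprobable scripts. This establishes condition (ii) of Lemma 1.

Finally, choose $\gamma>0$ with $1+\gamma<B/A'$, and put $k'=\lfloor(1+\gamma)k\rfloor$. For large $k$ we have $TB>k'+1$. By Claim 4, players with bound $k'$ cannot complete $T$ rounds, so condition (i) holds too. The threshold for $k$ does not depend on $s$, so Lemma 1 excludes teams of every size. □

## 4 Any Positive Number of Mind Changes

Theorem 2 needs $k$ to be large in terms of $p$. Some such condition is necessary, because by [8] there is no loss when the error is below $1/(2^{k+2}-1)$. The next theorem shows that one mind change is already enough for a loss at a suitable probability.

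**Theorem 3** *For every positive integer $k$, some class is identifiable with at most $k$ mind changes and with an error that no team with at most $k$ mind changes can approach. More formally, let*

$$\varepsilon_k=\frac{12}{54\cdot2^{k-1}-12},\qquad\varepsilon_k^*=\frac{12}{53\cdot2^{k-1}-12}.$$

*Then $U_k(1-\varepsilon_k)\notin TEAM_k(1-\varepsilon')$ for every $0\le\varepsilon'<\varepsilon_k^*$.*

**Proof.** We apply Lemma 1 with $k'=k$ and arbitrary $s$.

The builder first makes a complete binary tree with $k$ levels, which we call the *top*. It has $2^k-1$ nodes, of which $2^{k-1}$ are leaves. To each of these leaves the builder adds $3(2k+4)^s+1$ children. It selects four of them such that each of the $s$ players gives the same answer at all four. Every selected child $c$ then receives two children $a$ and $b$, and $b$ receives two children $b_1$ and $b_2$.

Give the nodes the following weights, and give all other nodes weight 0.

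| node | in the top | selected $c$ | $a$ | $b$, $b_1$, $b_2$ |
|---|---|---|---|---|
| weight | $1$ | $3/16$ | $1/6$ | $1/12$ each |

The total weight is $2^k-1+2^{k-1}\cdot\frac{29}{12}=1/\varepsilon_k^*$.

**Claim 6** *Each of the $s$ players fails to be right on nodes of total weight at least 1.*

**Proof.** We may assume that the player is right on the whole top. By $(*)$, each inner node of the top has a child with a larger count. So some leaf $u$ of the top has $n(u)\ge k$. The player has a common count at the four selected children of $u$, either $k$ or $k+1$.

Suppose that this count is $k+1$. Below each of the four children the player is right only on a chain. It therefore misses either all of $b,b_1,b_2$, or else $a$ and one of $b_1,b_2$. In both cases it misses weight at least $1/4$ below that child.

Suppose that the count is $k$, so that $n(u)=k$. By $(*)$ the player is not right at two of the four children. Its answers there are identical, so it is right at none of them and misses weight $3/4$. It can be right with count $k$ below at most one of the four. Below each of the other three, being right at all of $b,b_1,b_2$ would require count $k+1$ at all three nodes, contrary to $(*)$. So it misses a further weight of at least $3/12$. □

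By averaging, at some node at least a fraction $\varepsilon_k^*$ of the players is not right. This gives condition (i).

For condition (ii) we again describe a random script. Each node of the top is chosen as the *skipped* node with probability $\varepsilon_k$. Each leaf of the top is chosen as the *critical* leaf with probability $\frac52\varepsilon_k$. These probabilities sum to 1, and exactly one choice is made. Let $y$ be the chosen node.

The script is right at every node of the top except a skipped one. From each inner node where it is right, it passes its hypothesis to one child that is not on the path to $y$. It issues a hypothesis at every other node of the top where it is to be right. The path to any leaf that is not critical then contains a node where nothing is issued. So the count is $k$ at a critical leaf and at most $k-1$ at all other leaves.

Below a leaf with count at most $k-1$ the script is right everywhere. It issues a hypothesis at each child $c$. If $c$ is selected, it uses that hypothesis at $b$ and $b_1$, and issues further hypotheses at $a$ and $b_2$.

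Below the critical leaf the script waits at each child independently with probability $2/5$, and otherwise issues its last hypothesis there. At the selected children it continues as follows.

* If it issued a hypothesis at $c$, it uses it on one of the chains $\{a\}$, $\{b,b_1\}$, $\{b,b_2\}$, chosen uniformly.
* Among the selected children where it waits, if there are any, it picks one uniformly. There it uses its old hypothesis at $b$ and $b_1$, and issues hypotheses at $a$ and $b_2$.
* At the other selected children where it waits, it misses $b$ and issues hypotheses at $a$, $b_1$ and $b_2$.

Given that the leaf is critical, the script misses each node $c$, $a$, $b_1$ or $b_2$ with probability $2/5$. It misses a node $b$ with probability

$$\frac15+\frac25-\frac{1-(3/5)^4}{4}=\frac35-\frac{136}{625}<\frac25 .$$

So every node is missed with probability at most $\varepsilon_k$. The script obeys $(*)$, has bound $k$, and makes a bounded number of choices with rational probabilities. Condition (ii) follows as in Section 3.3. □

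## 5 Conclusions

The statements of the introduction can now be collected.

**Corollary 1** *For all $k$ and $\varepsilon$ we have $t_k(\varepsilon)\le2\varepsilon$. For $k\ge1$ we have $t_k(\varepsilon_k)>\frac{54}{53}\varepsilon_k$. For $0<\varepsilon<1$,*

$$\varepsilon<\liminf_{k\to\infty}t_k(\varepsilon)\le\limsup_{k\to\infty}t_k(\varepsilon)\le\tfrac32\varepsilon .$$

*If $\varepsilon<1/2$, the lower limit is also at least $\frac32\varepsilon-\frac54\varepsilon^{3/2}$.*

**Proof.** The first statement is Theorem 1 with $d=0$, and the second follows from Theorem 3. The strict inequality for the lower limit follows from Theorem 2.

For the upper limit, take the team of Theorem 1 and replace each member by $k+d+1$ copies. Each copy suppresses the hypotheses whose ordinal numbers lie in a cyclic block of length $d$ in $\{1,\ldots,k+d+1\}$, with one copy for each starting point. Every copy makes at most $k$ mind changes, and the member's last hypothesis is suppressed in exactly $d$ copies. Hence

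$$t_k(\varepsilon)\le\Big(\frac32+\frac1{2d+2}\Big)\varepsilon+\frac d{k+d+1}.$$

Let $k\to\infty$ and then $d\to\infty$.

For $\varepsilon<1/2$ we have $h=1$ in Theorem 2. The inequality $1-(1-\theta)^m\ge m\theta-\binom m2\theta^2$, with $\theta=\varepsilon/p$, gives $L\ge\varepsilon-(m-1)\varepsilon^2$. Therefore

$$\varepsilon^*\ge\frac32\varepsilon-\frac{3\varepsilon}{4m}-\frac{(m-1)\varepsilon^2}2 .$$

Take $m=\lceil\varepsilon^{-1/2}\rceil$. □

The lower bounds also say how much randomness is needed. Suppose that a strategy makes at most $C$ coin tosses in expectation on each function of a class. Stopping it when it asks for more than $\lceil C/\eta\rceil$ tosses turns it into a team and adds at most $\eta$ to its error. So a strategy with $k$ mind changes and error below $\varepsilon_k^*$ on $U_k(1-\varepsilon_k)$ cannot have a bounded expected number of tosses on that class.

Daley and Kalyanasundaram [4, 5] determined the top of the probability hierarchy with bounded mind changes. In [4] they also showed that team size can matter: with one mind change, 10 successes out of 12 is a more powerful criterion than 5 out of 6. For language learning, Jain and Sharma showed that no team size with ratio exactly $1/2$ matches probability $1/2$ (see [2]). Both of these separations concern an exact ratio. Theorems 2 and 3 give a gap that remains when the team may have any size and a slightly smaller ratio.

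The constant $3/2$ has been shown to be exact only in the limit of large $k$ and small $\varepsilon$. For a fixed $k\ge1$, the supremum of $t_k(\varepsilon)/\varepsilon$ lies between $54/53$ and $2$. We have not determined it, and we do not know whether it can exceed $3/2$.

## References

[1] A. Ambainis. Probabilistic and team PFIN-type learning: general properties. In *Proceedings of COLT*, 1996. Full version: arXiv cs/0504001.

[2] A. Ambainis. Probabilistic inductive inference: a survey. *Theoretical Computer Science*, 264:155–167, 2001.

[3] A. Ambainis, K. Apsītis, R. Freivalds, and C. H. Smith. Hierarchies of probabilistic and team FIN-learning. *Theoretical Computer Science*, 261:91–117, 2001.

[4] R. Daley and B. Kalyanasundaram. Probabilistic and pluralistic learners with mind changes. In *Proceedings of MFCS*, 1992.

[5] R. Daley and B. Kalyanasundaram. Capabilities of probabilistic learners with bounded mind changes. In *Proceedings of COLT*, pages 182–191, 1993.

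[6] R. Daley, L. Pitt, M. Velauthapillai, and T. Will. Relations between probabilistic and team one-shot learners. In *Proceedings of COLT*, pages 228–239, 1991.

[7] R. Freivalds. Finite identification of general recursive functions by probabilistic strategies. In *Proceedings of the Conference on Algebraic, Arithmetic, and Categorial Methods in Computation Theory*, pages 138–145, 1979.

[8] M. Kriķis and R. Freivalds. Inductive inference of total recursive functions by probabilistic and deterministic strategies. Technical Report YALEU/DCS/TR-936, Yale University, 1992.

[9] M. Kummer. The strength of noninclusions for teams of finite learners. In *Proceedings of COLT*, 1994.

[10] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

[11] L. Pitt and C. H. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation*, 77:77–92, 1988.

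[12] R. M. Smullyan. *Theory of Formal Systems*. Annals of Mathematics Studies 47, Princeton University Press, 1961.
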